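# Hardness of Learning Read-Twice Formulas over Generalized Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A formula is read-twice if no variable labels more than two of its leaves. Bshouty, Hancock, and Hellerstein showed that read-once formulas over any basis of constant fan-in are learnable with membership and equivalence queries. They also showed that read-twice formulas with AND, OR, NOT, and a three-input consensus gate are cryptographically hard to learn, and asked what happens for gates of fan-in two [BHH95].

We show that read-twice formulas over the full fan-in two basis are as hard to learn with queries as arbitrary boolean formulas. This holds already for the conjunction of two read-once formulas, and it does not depend on the form of the learner's hypotheses. We then prove read-twice hardness for *every* basis, unless all its gates are parities, or all its gates are matroid ports up to negation of inputs. The theorem covers monotone bases as well. For bases with a non-unate gate it is a complete dichotomy: under standard cryptographic assumptions, read-twice formulas are learnable if and only if every gate is a parity.

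## 1 Introduction

Bounding the number of times a variable may appear is one of the few restrictions known to make formulas of unbounded depth learnable. Angluin, Hellerstein, and Karpinski identify read-once formulas over {AND, OR, NOT} in polynomial time with membership and equivalence queries [AHK93]. Bshouty, Hancock, and Hellerstein extend this to arbitrary gates of constant fan-in and to arbitrary symmetric gates [BHH95]. At three appearances per variable, Angluin and Kharitonov show that learning is as hard as it is for unrestricted formulas, and hence intractable under cryptographic assumptions [AK95].

The case of two appearances is much less well understood. Read-twice DNF formulas are learnable [Han91, AP91]. The closest earlier hardness result is Theorem 41 of [BHH95], which requires a gate that tests whether three inputs are equal. That paper leaves open the case of fan-in two gates, and also the problem of learning a conjunction or disjunction of two read-once formulas.

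We settle both questions for the basis of all fan-in two functions. A polynomial time algorithm that uses membership queries to predict the conjunction of two read-once formulas over {AND, XOR, NOT} would give such an algorithm for all formulas.

We also address the more general question of which gates make a second appearance hard. Without a bound on appearances, the hard bases were classified by Dalmau [D99], with a step for formulas supplied by ten Cate [tC26]. That classification depends only on which functions a basis can compute, so it cannot distinguish between two complete bases. We show that two appearances suffice for hardness over every basis outside two families. The first consists of the bases of parity gates, which are trivially learnable. The second consists of the bases of *matroid ports*, possibly with negated inputs.

Some ports also give hardness, including every binary matroid port that is not itself a read-once formula over {AND, OR}. We do not settle the remaining ports. In particular, our results do not decide the basis {AND, OR, NOT} or the basis of unweighted threshold gates.

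The reductions of [AK95, BHH95] replace each appearance of a variable by a fresh copy, as in [KLPV87], and attach a formula that checks that the copies agree. The difficulty at fan-in two is that each copy has only one appearance left for the check. A chain of two-input equality tests has just two free ends, so it can tie together only two copies.

Our solution is to leave the copies unconnected. Each copy is attached to a long chain of its own, and the variables of all these chains are shuffled at random. Inconsistent assignments that pass the check do exist, but to find one the learner must guess a union of chains. The examples give no help, because all these chains carry the same value. The idea comes from an example in Section 6 of [BHH95], where membership queries fail to find the partition in an AND of consensus gates. There an equivalence query reveals the partition. Here we arrange that no example ever does.

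For other bases we use a gadget that we call a *lock*, which forces a variable to 1 through one set of control inputs and to 0 through a disjoint set. Related gadgets for copying a value appear in Feder's work on constraint satisfaction with two occurrences per variable [F01]. We prove that a minimal non-unate function yields either XOR or a lock. For monotone gates, we find a lock in each of Seymour's forbidden minors for matroid ports [Sey76].

Section 2 gives definitions and the results we quote. Section 3 gives a reduction lemma that allows the target formula to be random. Section 4 treats the fan-in two basis. Section 5 shows that locks imply hardness, and Section 6 finds the locks and proves the main theorem.

## 2 Definitions and Preliminary Material

### 2.1 Formulas and projections

A *basis* $B$ is a set of boolean functions, called gates. A formula over $B$ is a rooted tree with gates from $B$ at its internal nodes and variables or constants at its leaves. Its *size* is its number of nodes. It is *read-once* if each variable labels at most one leaf, and *read-twice* if each labels at most two. A *standard formula* is a formula over {AND, OR, NOT} with all negations applied to variables and no bound on appearances. An AND or OR of many inputs abbreviates a tree of two-input gates.

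A *projection* of a function is obtained by fixing some of its inputs to constants. A function is *unate* if in each input it is either nondecreasing or nonincreasing.

We say that $B$ *expresses* $g$ if some read-once formula over $B$ computes $g$. In that case $B$ also expresses every projection of $g$. Replacing a $g$ gate by its read-once formula does not increase the number of appearances of any variable. We may therefore use any fixed finite set of expressed functions as gates, at the cost of a constant factor in size.

### 2.2 Parities and matroid ports

A *parity* is a function of degree at most one over GF(2).

**Lemma 1** *If $B$ expresses NOT and contains a gate that is not a parity, then $B$ expresses AND and OR.*

**Proof:** Write the gate as a multilinear polynomial over GF(2). Among its monomials of degree at least two, choose one that is minimal under inclusion. Set the variables outside this monomial to 0, and set all but two of its own variables to 1. The result has the form $xy+\alpha x+\beta y+\gamma$, which differs from $(x+\beta)(y+\alpha)$ by a constant. Negations turn this into AND or OR. □

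A monotone function $g$ with input set $X$ is a *matroid port* if there is a matroid on $X\cup\{e\}$ such that $g=1$ exactly when the inputs set to 1 span $e$. It is a *binary* matroid port if the matroid can be represented by vectors over GF(2). A *signed port* is a matroid port with some, possibly none, of its inputs negated. AND, OR, NOT, and the unweighted threshold functions are signed ports. Every signed port is unate.

We need the following monotone functions, where juxtaposition denotes AND:

$$
\begin{aligned}
\Phi_1&=x_1x_2\vee x_2x_3\vee x_3x_4,\\
\Phi_2&=x_1x_2\vee x_2x_3\vee x_2x_4\vee x_3x_4,\\
\Phi_3&=x_1x_3x_4\vee x_2x_3\vee x_2x_4,\\
\Psi_k&=x_0(x_1\vee\cdots\vee x_k)\vee x_1\cdots x_k,\\
W&=x_1x_4\vee x_2x_3\vee x_1x_3x_5\vee x_2x_4x_5 .
\end{aligned}
$$

The function $\Psi_2$ is the majority of three inputs, and $W$ is the connectivity function of the five-edge bridge network. The next two theorems are stated up to renaming of variables. See also [MP10] for the first in the language of access structures. The second is the monotone case of Stetsenko's list of minimal functions that are not read-once.

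**Theorem 2 ([Sey76])** *A monotone function that is not a matroid port has $\Phi_1$, $\Phi_2$, $\Phi_3$, or some $\Psi_k$ with $k\ge3$ as a projection.*

**Theorem 3 ([St94])** *A monotone function that has no read-once formula over {AND, OR} has $\Phi_1$, $W$, or some $\Psi_k$ with $k\ge2$ as a projection.*

### 2.3 Prediction with membership queries

We use the model of [AK95]. A *predictor* for a class of formulas is given the number $n$ of variables, a bound $s$ on the size of the target $f$, and an error bound $\epsilon$. It may draw examples $(a,f(a))$, where $a$ comes from an arbitrary unknown distribution $D$. It may also make membership queries, which return the value of $f$ on assignments of its choice. It then receives a fresh assignment $a$ drawn from $D$ and, with no further queries, must output $f(a)$. Its overall probability of error must be at most $\epsilon$.

A class is *predictable* if it has a randomized predictor running in time polynomial in $n$, $s$, and $1/\epsilon$. Equivalence queries can be simulated by random examples [A88]. Hence a class that is not predictable has no polynomial time identification algorithm using membership and equivalence queries, even if the hypotheses may be arbitrary circuits.

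**Theorem 4 ([AK95])** *Standard formulas are not predictable, provided that at least one of quadratic residuosity modulo a composite, RSA inversion, and the factoring of Blum integers is intractable.*

We call a class *formula-hard* if its predictability implies the predictability of standard formulas. Our proofs of formula-hardness use no assumptions.

## 3 General Techniques

In this section we show that a reduction may be wrong on some queries, as long as the wrong queries depend on random choices that the learner never sees.

Let $\mathcal F$ be a class of standard formulas and let $\mathcal C$ be a class of formulas. A *simulation* of $\mathcal F$ by $\mathcal C$ specifies the following for all positive integers $n,s,L$:

- a set $V$ of variables;
- an *encoder* $E$, which maps each $a\in\{0,1\}^n$ to an assignment to $V$;
- a *decoder*, which on an assignment $q$ to $V$ returns either an answer bit or an assignment $a\in\{0,1\}^n$, and which returns $a$ on $E(a)$.

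All three must be computable in time polynomial in $n,s,L$, and none may depend on the target. Given $f$, define $f^*(q)$ to be the answer bit if the decoder returns one, and $f(a)$ if it returns $a$.

We require that for each $f\in\mathcal F$ with $n$ variables and size at most $s$, there is a random formula $F\in\mathcal C$ on $V$ such that

$$
\Pr_F\,[F(q)\ne f^*(q)]\le 2^{-L}\qquad\text{for every fixed } q. \tag{1}
$$

The size of $F$ must be bounded by a fixed polynomial in $n,s,L$.

**Lemma 5** *If $\mathcal C$ simulates $\mathcal F$ and $\mathcal C$ is predictable, then $\mathcal F$ is predictable.*

**Proof:** Let $\mathcal A$ be a predictor for $\mathcal C$. With error bound $\epsilon/2$, its running time on the formulas $F$ is at most some polynomial $T=T(n,s,L,1/\epsilon)$. Choose the least $L$ for which $(T+1)2^{-L}\le\epsilon/2$. Then $L=O(\log(2ns/\epsilon))$.

To predict $f$, run $\mathcal A$ for at most $T$ steps. Turn each example $(a,f(a))$ into $(E(a),f(a))$, and encode the assignment to be predicted in the same way. Answer a membership query $q$ with $f^*(q)$, which takes at most one query to $f$. Output the prediction of $\mathcal A$, or 0 if it has not halted.

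For the analysis, draw $F$ independently of this run. The run involves at most $T+1$ assignments to $V$. By (1), with probability at least $1-\epsilon/2$, the functions $F$ and $f^*$ agree on all of them. In that event the run coincides with the run of $\mathcal A$ on target $F$ and distribution $E(D)$ that uses the same random choices. The correct predictions in the two runs also coincide.

For every fixed $F$, the run on target $F$ errs with probability at most $\epsilon/2$. The total error is therefore at most $\epsilon$. □

## 4 Read-Twice Formulas over the Fan-in Two Basis

### 4.1 Hiding a partition

**Lemma 6** *Fix a non-constant assignment to $sr$ variables, and arrange the variables uniformly at random in an array with $s$ rows and $r$ columns. The probability that the assignment is constant on every row is at most $2^{1-r}$.*

**Proof:** The probability is zero unless the number of ones is $jr$ for some $0<j<s$. In that case the cells holding ones form a uniformly random set of size $jr$, and exactly $\binom sj$ such sets are unions of rows. Choosing $j$ cells in each column shows that $\binom{sr}{jr}\ge\binom sj^r$. The probability is thus at most $\binom sj^{1-r}\le2^{1-r}$. □

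### 4.2 The reduction and theorem

**Theorem 7** *If $B$ expresses AND, XOR, and NOT, then conjunctions of two read-once formulas over $B$ are formula-hard. In particular, read-twice formulas over the basis of all fan-in two functions are formula-hard.*

**Proof:** We give a simulation of standard formulas. Put $r=L+1$. The set $V$ consists of disjoint blocks $V_1,\ldots,V_n$, each of $sr$ variables. The encoding $E(a)$ gives the value $a_i$ to every variable of $V_i$. The decoder returns $a$ on $E(a)$, and returns the answer 0 on every assignment that is not an encoding.

Let $f$ be a standard formula of size at most $s$ on $x_1,\ldots,x_n$. Arrange each block $V_i$ uniformly at random in an $s\times r$ array, and write $z_{i,j,t}$ for the variable in row $j$ and column $t$. Let $\hat f$ be obtained from $f$ by replacing the $j$th appearance of $x_i$ by $z_{i,j,1}$. Define

$$
F_1=\bigwedge_{i,j}\ \bigwedge_{\substack{1\le t<r\\ t\text{ odd}}}[z_{i,j,t}=z_{i,j,t+1}],
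\qquad
F_2=\hat f\wedge\bigwedge_{i,j}\ \bigwedge_{\substack{1\le t<r\\ t\text{ even}}}[z_{i,j,t}=z_{i,j,t+1}],
$$

and let $F=F_1\wedge F_2$. Each equality test is a negated XOR.

The tests in $F_1$ involve disjoint pairs of variables, so $F_1$ is read-once. The tests in $F_2$ also involve disjoint pairs, and they avoid the first column. Since $\hat f$ is read-once and uses only the first column, $F_2$ is read-once as well. The size of $F$ is $O(nsr)$.

It remains to check (1). If $q=E(a)$, then all the tests succeed and $F(q)=f(a)=f^*(q)$ for every arrangement. Any other $q$ is non-constant on some block $V_i$ and has $f^*(q)=0$. For $F(q)$ to be 1, the assignment $q$ must be constant on every row of that block. By Lemma 6 this has probability at most $2^{-L}$. The theorem follows from Lemma 5. □

Negating $F$ gives the same result for disjunctions of two read-once formulas. Applying the simulation only to CNF formulas gives the following.

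**Corollary 8** *Consider the read-twice formulas that are conjunctions of clauses and of equalities between two variables. This class is predictable if and only if the class of all CNF formulas is predictable.*

**Proof:** If $f$ is a CNF formula, then the formula $F$ above belongs to this class. Conversely, an equality is a conjunction of two clauses. □

Without the equalities, this is the class of read-twice CNF formulas, which is learnable [Han91, AP91].

## 5 Read-Twice Formulas over a Basis with a Lock

A monotone formula cannot reject every inconsistent assignment, because such an assignment may lie above a positive example. For a reduction, however, it is enough that the value on an inconsistent assignment be known without consulting the target. The following definition allows this value to be either 0 or 1.

### 5.1 Locks

Let $\gamma(\ell,y,u)$ be a function that is nondecreasing in the bit $\ell$. Here $y$ is a bit and $u$ is a tuple of bits called *controls*. For each setting of $(y,u)$, the function $\ell\mapsto\gamma(\ell,y,u)$ is either the identity or a constant. We call the setting *open* in the first case and *shut* in the second.

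We say that $\gamma$ is a *lock* if there are two settings $\kappa^0,\kappa^1$ of the controls, and two **disjoint** sets $U_0,U_1$ of controls, such that for each $b\in\{0,1\}$:

1. the setting $(b,\kappa^b)$ is open;
2. the setting $(1-b,u)$ is shut for every $u$ that agrees with $\kappa^b$ on $U_b$.

Thus if a lock is open and its controls agree with $\kappa^b$ on $U_b$, then $y=b$. Because $U_0$ and $U_1$ are disjoint, both conditions on the controls can be tested with just one further appearance of each control.

### 5.2 The reduction

**Lemma 9** *If $B$ expresses AND, OR, and a lock, then read-twice formulas over $B$ are formula-hard. If in addition $B$ expresses NOT and the lock has the form $\ell\wedge R(y,u)$, then conjunctions of two read-once formulas over $B$ are formula-hard.*

**Proof:** We give simulations in which $F$ is not random and equals $f^*$ everywhere.

For each of the $2n$ literals $\lambda$ and each $j\le s$, take a copy of the lock with its own variable $y_{\lambda,j}$ and its own controls $u_{\lambda,j}$. Given a standard formula $f$, replace the $j$th appearance of the literal $\lambda$ by $y_{\lambda,j}$. The result $\hat f$ is a read-once formula over {AND, OR}. The encoding $E(a)$ sets $y_{\lambda,j}$ to $\lambda(a)$ and sets $u_{\lambda,j}$ to $\kappa^{\lambda(a)}$.

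For each $i\le n$ and $b\in\{0,1\}$, define a partial assignment $p_{i,b}$ to the controls as follows:

- in each lock for the literal $x_i$, it sets $U_b$ according to $\kappa^b$;
- in each lock for the literal $\neg x_i$, it sets $U_{1-b}$ according to $\kappa^{1-b}$.

These $2n$ partial assignments have pairwise disjoint domains. The definition of a lock gives the following fact.

$(\ast)$ *If all locks are open under $q$, and $q$ extends $p_{i,a_i}$ for every $i$, then $q$ sets each $y_{\lambda,j}$ to $\lambda(a)$. Hence $a$ is determined by $q$, and $\hat f(q)=f(a)$.*

The assignment $E(a)$ satisfies both hypotheses of $(\ast)$.

We now prove the first statement. Let $P_{i,b}$ and $N_{i,b}$ be the sets of variables that $p_{i,b}$ sets to 1 and to 0, respectively. Add variables $w_{i,0}$ and $w_{i,1}$, and let $E(a)$ set $w_{i,b}$ to 1 exactly when $a_i=b$. Define

$$
A=\bigwedge_{i}\ \bigvee_{b\in\{0,1\}}\Big(w_{i,b}\wedge\bigwedge_{v\in P_{i,b}}v\Big),
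\qquad
Z=\bigvee_{i}\ \bigwedge_{b\in\{0,1\}}\Big(w_{i,1-b}\vee\bigvee_{v\in N_{i,b}}v\Big).
$$

Every encoding gives $A=1$ and $Z=0$.

Conversely, suppose $A(q)=1$ and $Z(q)=0$, and fix $i$. There is a $b$ for which $w_{i,b}$ and all of $P_{i,b}$ are 1. There is also a $b'$ for which $w_{i,1-b'}$ and all of $N_{i,b'}$ are 0. Then $b\ne1-b'$, so $b=b'$ and $q$ extends $p_{i,b}$.

Number the locks $\gamma_1,\ldots,\gamma_m$, regard each as a function of its input $\ell$, and put

$$
F=Z\vee\Big(A\wedge\gamma_1\big(\gamma_2(\cdots\gamma_m(\hat f)\cdots)\big)\Big).
$$

Each $y_{\lambda,j}$ appears in its lock and at most once in $\hat f$. Each control appears in its lock and at most once in $A$ and $Z$ together. Each $w_{i,b}$ appears once in $A$ and once in $Z$. So $F$ is read-twice, and its size is $O(ns)$.

On an assignment $q$, the decoder applies the first of these rules that fits.

1. If $Z(q)=1$, answer 1.
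2. If $A(q)=0$, answer 0.
3. If some lock is shut, answer the constant output of the outermost shut lock.
4. Otherwise, return the $a$ for which $q$ extends every $p_{i,a_i}$.

The first three rules give $F(q)$ directly. In the fourth, $a$ exists by the argument above, and $F(q)=\hat f(q)=f(a)$ by $(\ast)$. Thus $F=f^*$, and Lemma 5 applies.

For the second statement, omit the variables $w_{i,b}$. Let $T_{i,b}$ be the conjunction of literals that tests whether an assignment extends $p_{i,b}$. The function $R$ is a projection of the lock, so $B$ expresses it. Put

$$
F_1=\bigwedge_{\lambda,j}R(y_{\lambda,j},u_{\lambda,j}),
\qquad
F_2=\hat f\wedge\bigwedge_i\,(T_{i,0}\vee T_{i,1}).
$$

Both formulas are read-once. The decoder answers 0 if some lock is shut or some $T_{i,0}\vee T_{i,1}$ is false. Otherwise it returns the assignment $a$ given by $(\ast)$. Then $F_1\wedge F_2=f^*$, and Lemma 5 applies again. □

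## 6 Read-Twice Formulas over an Arbitrary Basis

### 6.1 Finding a lock in a non-unate gate

**Lemma 10** *Suppose $B$ contains a gate that is not unate. Then $B$ expresses NOT. It also expresses either XOR or a function $R$ for which $\ell\wedge R(y,u)$ is a lock.*

**Proof:** Choose a non-unate projection $R$ of the gate with as few variables as possible. There are a variable $y$ and two settings of the other variables $u=(u_1,\ldots,u_d)$ under which $R$ becomes $y$ and $\neg y$, respectively. In particular, $B$ expresses NOT.

The two settings differ in every coordinate, since otherwise we could fix a coordinate on which they agree and obtain a smaller non-unate projection. After negating some inputs, we may assume that

$$
R(y,\mathbf 1)=y,\qquad R(y,\mathbf 0)=\neg y. \tag{2}
$$

Call $u$ a *middle point* if it is neither $\mathbf 0$ nor $\mathbf 1$. A middle point agrees with each of $\mathbf 0$ and $\mathbf 1$ in some coordinate. By minimality, $R(y,u)$ therefore does not depend on $y$ when $u$ is a middle point. Write $h(u)$ for its value there.

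Replacing $R(y,u)$ by $\neg R(\neg y,u)$ preserves (2) and minimality, and it complements $h$. We are thus free to complement $h$.

If $d=1$, then $R$ is the complement of XOR and we are done. Let $d\ge2$, and take $\kappa^0=\mathbf 0$ and $\kappa^1=\mathbf 1$. By (2), it suffices to find nonempty disjoint sets $U_0,U_1$ such that

$$
h(u)=0\ \text{ for each middle point $u$ that is all 1 on $U_1$ or all 0 on $U_0$.} \tag{3}
$$

If $d=2$, complement $h$ if necessary so that $h(1,0)=0$. Then $U_1=\{1\}$ and $U_0=\{2\}$ satisfy (3).

Now let $d\ge3$. Let $e_i$ be the $i$th unit vector, and define the *type* of coordinate $i$ to be the pair $(h(e_i),\,h(\mathbf 1-e_i))$. Say that $i$ *rises* if changing $u_i$ from 0 to 1 takes some middle point to another middle point and increases $h$. Say that $i$ *falls* if some such change decreases $h$.

Both $R(0,\cdot)$ and $R(1,\cdot)$ are unate, by minimality. This has two consequences.

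- If $i$ rises, then $R(0,\cdot)$ is nondecreasing in $u_i$. Since $R(0,\mathbf 0)=1$ and $R(0,\mathbf 1)=0$, the type of $i$ is $(1,0)$.
- If $i$ falls, then $R(1,\cdot)$ is nonincreasing in $u_i$. Since $R(1,\mathbf 0)=0$ and $R(1,\mathbf 1)=1$, the type of $i$ is $(0,1)$.

Suppose that $i$ has type $(1,1)$ and $j$ has type $(0,0)$. Neither coordinate rises or falls, and $e_i+e_j$ is a middle point because $d\ge3$. This gives $1=h(e_i)=h(e_i+e_j)=h(e_j)=0$, a contradiction. After complementing $h$ if necessary, we may therefore assume that no coordinate has type $(1,1)$.

Let $U_1$ consist of the coordinates of type $(0,1)$, and let $U_0$ consist of the others. A coordinate $i\in U_1$ does not rise, and has $h(e_i)=0$. A coordinate $i\in U_0$ does not fall, and has $h(\mathbf 1-e_i)=0$.

Let $u$ be a middle point that is all 1 on $U_1$. Choose $i$ with $u_i=0$, and change the other zeros of $u$ to ones, one at a time. All these coordinates, including $i$, lie in $U_0$, and all points visited are middle points. Hence $h(u)\le h(\mathbf 1-e_i)=0$.

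Similarly, let $u$ be a middle point that is all 0 on $U_0$, and choose $i$ with $u_i=1$. Then $i\in U_1$, and we can reach $u$ from $e_i$ through middle points by changing coordinates in $U_1$ from 0 to 1. Hence $h(u)\le h(e_i)=0$.

This proves (3). If one of $U_0,U_1$ is empty, then (3) says that $h$ is identically zero, and any partition of the coordinates into two nonempty sets will do. □

### 6.2 Finding a lock in a monotone gate

**Lemma 11** *Each of $\Phi_1$, $\Phi_2$, $\Phi_3$, $W$, and $\Psi_k$ for $k\ge3$ is a lock, and has AND and OR as projections.*

**Proof:** The table names the inputs that serve as $\ell$ and $y$. The remaining inputs are the controls, and the settings $\kappa^b$ list them in increasing order of index.

| Gate | $\ell$ | $y$ | Value when $y=1$ | Value when $y=0$ | $\kappa^1$ | $U_1$ | $\kappa^0$ | $U_0$ |
|---|---|---|---|---|---|---|---|---|
| $\Phi_1$ | $x_2$ | $x_3$ | $\ell\vee x_4$ | $\ell x_1$ | $00$ | $\{x_1\}$ | $11$ | $\{x_4\}$ |
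| $\Phi_2$ | $x_3$ | $x_4$ | $\ell\vee x_2$ | $x_2(\ell\vee x_1)$ | $10$ | $\{x_1\}$ | $01$ | $\{x_2\}$ |
| $\Phi_3$ | $x_3$ | $x_4$ | $\ell x_1\vee x_2$ | $\ell x_2$ | $10$ | $\{x_2\}$ | $01$ | $\{x_1\}$ |
| $W$ | $x_5$ | $x_1$ | $x_4\vee x_3(\ell\vee x_2)$ | $x_2(x_3\vee\ell x_4)$ | $010$ | $\{x_2\}$ | $101$ | $\{x_4\}$ |
| $\Psi_k$ | $x_1$ | $x_0$ | $\ell\vee x_2\vee\cdots\vee x_k$ | $\ell x_2\cdots x_k$ | $\mathbf 0$ | $\{x_2\}$ | $\mathbf 1$ | $\{x_3\}$ |

In each row, substituting $\kappa^b$ into the value for $y=b$ gives $\ell$. Setting only the control in $U_b$ according to $\kappa^b$ makes the value for $y=1-b$ independent of $\ell$. These are the two conditions for a lock.

Finally, in each row the value for $y=1$ has a two-input OR as a projection, and the value for $y=0$ has a two-input AND as a projection. □

### 6.3 The main theorem

**Theorem 12** *Let $B$ be any basis that consists neither entirely of parities nor entirely of signed ports. Then read-twice formulas over $B$ are formula-hard. If such a basis contains a non-unate gate, then conjunctions of two read-once formulas over $B$ are already formula-hard.*

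*Under the assumption of Theorem 4, these classes are therefore not predictable. They also cannot be identified in polynomial time with membership and equivalence queries, even with arbitrary circuits as hypotheses.*

**Proof:** Suppose first that $B$ contains a non-unate gate. By Lemma 10 it expresses NOT, and by Lemma 1 it expresses AND and OR. By Lemma 10 again, it expresses either XOR or a lock of the form $\ell\wedge R(y,u)$. In the first case Theorem 7 applies, and in the second case the second statement of Lemma 9 applies. Since $B$ expresses AND, a conjunction of two read-once formulas is a read-twice formula over $B$.

Suppose next that every gate is unate, and let $g\in B$ be a gate that is not a signed port. Negate each input in which $g$ fails to be nondecreasing, and call the resulting monotone function $g^+$. If there is any such input, then NOT is a projection of $g$. Hence $B$ expresses $g^+$ in either case.

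The function $g^+$ is not a matroid port. By Theorem 2 and Lemma 11, $B$ expresses a lock as well as AND and OR. The first statement of Lemma 9 completes the proof. □

For bases that are not unate, this gives an exact classification.

**Corollary 13** *Let $B$ contain a non-unate gate. If every gate of $B$ is a parity, then read-twice formulas over $B$ can be identified with $n+1$ membership queries. Otherwise they are formula-hard.*

**Proof:** A formula of parities computes a parity, which is determined by its values at the zero vector and the unit vectors. A non-unate gate is not a signed port, so Theorem 12 covers the other case. □

Theorem 12 also applies to single monotone gates. For example, read-twice networks built from the one perceptron $2x_0+x_1+x_2+x_3\ge3$, which is $\Psi_3$, are formula-hard.

The lock in $W$ lets us go further, into the ports themselves. Read-once formulas over binary matroid ports are learnable [BHH95, Corollary 21], and we obtain the following contrast.

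**Corollary 14** *Suppose $B$ expresses a monotone function that has no read-once formula over {AND, OR} and does not have the majority of three inputs as a projection. Then read-twice formulas over $B$ are formula-hard. In particular, this holds if $B$ contains any binary matroid port that has no read-once formula over {AND, OR}.*

**Proof:** The first statement follows from Theorem 3, Lemma 11, and Lemma 9.

For the second, a projection of a binary matroid port is again a binary matroid port, because binary matroids are closed under deletion and contraction. It remains to see that the majority of three inputs is not one. In a representation over GF(2), the vector $e$ would lie in the span of any two of $v_1,v_2,v_3$ but in the span of no single one. Then $e=v_1+v_2=v_1+v_3=v_2+v_3$. Adding these three equations gives $e=0$, a contradiction. □

## 7 Conclusions

Read-once formulas are learnable over every basis of constant fan-in. We have shown that a second appearance of each variable makes the problem as hard as learning arbitrary formulas, except possibly when all gates are parities or all are signed ports. In particular, this happens already at fan-in two.

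By Theorem 12 and Corollary 14, every basis that we leave undecided is of one of two kinds. Either all its gates are read-once formulas over {AND, OR, NOT}, or all its gates are signed ports and it expresses the majority of three inputs. The basic remaining cases are thus {AND, OR, NOT} with and without majority.

A hardness proof for {AND, OR, NOT} would need a different idea. In that basis, the condition under which a subformula determines the output is unate in every variable that appears only once outside the subformula. A learner can therefore always change such a variable in one direction without hiding the value of the subformula. Both of our reductions work by preventing changes in both directions. It would be interesting to know whether this one-sided access is enough to predict all read-twice formulas over {AND, OR, NOT}.
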